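# Invariance and Irrelevance in Probabilistic Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern and Koller showed that invariance under all changes of representation severely limits probabilistic inference, while relative entropy is invariant under the changes that preserve a prior. We determine every inference procedure that has this limited invariance, ignores irrelevant information, and satisfies Arrow's choice axiom. We work with finite spaces, knowledge bases consisting of finitely many weak linear inequalities, and procedures that return nonempty closed sets of measures. We do not assume that a procedure optimizes a function, depends continuously on its input, or returns a single measure. The solutions form an infinite-dimensional family, whose members mix Gibbs measures along a fixed cooling schedule. Entailment, minimum relative entropy, and maximin are the three simplest members. Minimum relative entropy is the only member that concludes, even for one pair of equally biased coins with uniform priors, that the coins are independent.

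## 1. Introduction

An agent who knows only a few probabilities must go beyond what they entail in order to reach useful conclusions. Its conclusions may then depend on how it has described the world. Halpern and Koller (2004) showed that this is largely unavoidable: a procedure that is invariant under every faithful change of representation cannot make even a weak default assumption of independence. As a compromise, they proposed equipping each representation with a prior and updating the prior by relative entropy. The resulting procedure is invariant under the changes of representation that preserve the prior. They closed by asking for a better understanding of the tension between invariance and the strength of conclusions.

What other compromises are there? It is natural to require that information about an unrelated subject should not change our conclusions. The classical characterizations of maximum entropy (Shore & Johnson, 1980; Paris & Vencovská, 1990) require more, namely that unrelated subjects be judged *independent*. That step has been disputed for decades (Uffink, 1995; Jizba & Korbel, 2026). The following example shows the gap between the two requirements.

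**Example 1.1:** Start with the uniform prior on two coins, and suppose that we learn that each lands heads with probability $11/15$. What is the probability of two heads? Entailment says only that it lies between $105/225$ and $165/225$. Maximum entropy makes the coins independent and answers $121/225$. The *maximin* procedure (Hawes, 2007), which makes the least likely state as likely as possible, then the next, and so on, answers $135/225$. Now consider a fourth procedure. It chooses, among the measures $q$ that satisfy the constraints, the one that minimizes
$$\min\Big\{KL(Q_1\|\mu)+\tfrac12 KL(Q_2\|\mu)\;:\;q=\tfrac12(Q_1+Q_2)\Big\},$$
where $\mu$ is the prior and $KL$ is relative entropy. It answers $122/225$. As we shall see, all four procedures ignore irrelevant information, and all four are invariant under changes of representation that preserve the prior. ∎

The fourth procedure averages two Gibbs measures, one of which is always twice as cold as the other. Our main result is that, suitably generalized, this is the only way to build such a procedure. Call a procedure *admissible* if it has the two properties just mentioned and satisfies Arrow's choice axiom, as any procedure that optimizes something does. We consider finite spaces, linear knowledge bases, and procedures that return nonempty closed sets. In this setting the admissible procedures correspond one-to-one, up to null sets, to *schedules*. A schedule consists of a number $m\in[0,1]$ and a ratio of temperatures, possibly infinite, for each pair of times before $m$. The procedure lays down a fraction $m$ of the probability as a mixture of Gibbs measures that cool at the prescribed rate. It draws no further conclusions about the remaining fraction.

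Three consequences stand out. First, an admissible procedure leaves intervals of probability of length at most $1-m$, and it is fully representation independent only if $m=0$, when it is entailment. Second, one instance of default independence, for two equally biased coins, forces an admissible procedure to be minimum relative entropy on every knowledge base. Third, if all priors are allowed, exactly two single-valued admissible procedures satisfy Shore and Johnson's subset independence: minimum relative entropy and maximin.

We define admissibility in Section 2 and construct the procedures in Section 3. Section 4 states the classification and outlines its proof, and Section 5 draws the consequences. Related work is discussed in Section 6, and Section 7 concludes. The longer proofs are in the appendix.

## 2. Probabilistic Inference

A *space* is a finite nonempty set $X$ together with a strictly positive probability measure $\mu$, its *prior*. A product of spaces carries the product prior. We fix a class $\mathcal X$ of spaces, which is either the class of all spaces or the class of all spaces with uniform priors. The second choice models inference when no prior is supplied. Unless we say otherwise, our results hold for both choices.

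Let $\Delta_X$ be the set of probability measures on $X$. A *knowledge base* on $X$ is a nonempty subset of $\Delta_X$ defined by finitely many weak linear inequalities with real coefficients. Examples are $\Pr(S\mid T)\ge 0.9$, a singleton $\{p\}$, and the segment $[p,q]$ between two measures.

**Definition 2.1:** An *inference procedure* $I$ assigns to each space $(X,\mu)\in\mathcal X$ and each knowledge base $A$ on $X$ a nonempty closed set $I(A)\subseteq A$. (The space is suppressed in the notation.) It is *single-valued* if $I(A)$ always consists of one measure, which we then also denote by $I(A)$. ∎

The procedure concludes a statement from $A$ if the statement holds throughout $I(A)$. Thus *entailment* is the procedure $I(A)=A$.

A *refinement* of $(X,\mu)$ is a space $(Y,\nu)$ with a map $\pi:Y\to X$ such that $\pi\nu=\mu$, where $\pi\nu$ is the image of $\nu$. In Halpern and Koller's terms, $S\mapsto\pi^{-1}(S)$ is a faithful embedding under which the priors correspond. A knowledge base $A$ on $X$ translates to $\pi^{-1}A=\{q\in\Delta_Y:\pi q\in A\}$.

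If $A$ and $B$ are knowledge bases on $X$ and $Y$, then $A\wedge B$ is the set of measures on $X\times Y$ whose marginals lie in $A$ and $B$. It says nothing about correlations. We write $A^{\wedge n}$ for the conjunction of $n$ copies of $A$, on $X^n$.

**Definition 2.2:** An inference procedure is *admissible* if it has the following properties.

- *Invariance:* $\pi I(\pi^{-1}A)=I(A)$ for every refinement $\pi$ between spaces in $\mathcal X$.
- *Irrelevance:* the set of first marginals of the measures in $I(A\wedge B)$ is $I(A)$.
- *Rationality:* if $B\subseteq A$ and $I(A)\cap B\ne\emptyset$, then $I(B)=I(A)\cap B$. ∎

Invariance is the property that Halpern and Koller establish for relative entropy. It includes invariance under renaming states. For uniform priors it follows from renaming and Irrelevance, since every refinement is then a projection from a product, up to renaming. Irrelevance is the principle of irrelevant information (Paris, 1994; Jaeger, 1998). Rationality is Arrow's (1959) choice axiom. For single-valued procedures it is the principle of obstinacy: learning something that we had already concluded changes nothing.

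## 3. Schedules

We write $\langle v,e\rangle=\sum_x v(x)e(x)$, with the convention $0\cdot\infty=0$, and $v^+,v^-$ for the positive and negative parts of $v$. An *energy* on $X$ is a function $e:X\to[0,\infty]$ with minimum $0$. Its *Gibbs measure* $\mu_e$ is the probability measure proportional to $\mu(x)\exp(-e(x))$. The map $e\mapsto\mu_e$ is a homeomorphism from the energies onto $\Delta_X$, so we may speak of the energy of a measure. A vector $v$ *raises* $e$ if
$$\langle v^+,e\rangle>\langle v^-,e\rangle .$$
For finite $e$ this just says that $\langle v,e\rangle>0$.

Minimum relative entropy selects the measure $p\in A$ such that no move $q-p$, with $q\in A$, raises the energy of $p$. We generalize this by letting the energy change over time.

**Definition 3.1:** A *schedule* $\sigma=(m,r)$ consists of $m\in[0,1]$ and numbers $r(s,t)\in[1,\infty]$, for $0<s<t<m$, such that $r(s,u)=r(s,t)\,r(t,u)$ whenever $s<t<u$. Two schedules are *equivalent* if they have the same $m$ and agree on all pairs from some subset of $(0,m)$ of full Lebesgue measure.

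A function $f$ from a subset $G$ of $(0,m)$ to $[0,\infty]$ *follows* $r$ if $f(t)/f(s)=r(s,t)$ for all $s<t$ in $G$ for which the quotient is defined, that is, is neither $0/0$ nor $\infty/\infty$. ∎

In other words, if $r(s,t)$ is finite then $f(t)=r(s,t)f(s)$, and if it is infinite then $f(s)=0$ or $f(t)=\infty$.

**Definition 3.2:** A *path* is a family of energies $(e_t)_{t\in G}$, where $G\subseteq(0,m)$ has full measure, such that $t\mapsto e_t(x)$ follows $r$ for each $x$. Its *ground states* are the states whose energy is always $0$. A measure $q\in A$ is a $\sigma$-*equilibrium* of $A$ if there is a path such that

- **E1.** $q=\int_0^m\mu_{e_t}\,dt+\omega$, where the *remainder* $\omega$ is a nonnegative measure on the ground states; and
- **E2.** for all $q'\in A$ and $t\in G$, the vector $q'-q$ does not raise $e_t$.

Let $I_\sigma(A)$ be the set of $\sigma$-equilibria of $A$. ∎

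**Proposition 3.3:** *For every schedule $\sigma$, every knowledge base $A$ has a $\sigma$-equilibrium, and the paths of any two $\sigma$-equilibria of $A$ agree almost everywhere. If $\ell_A=\int_0^m\mu_{e_t}\,dt$ for this common path, then*
$$I_\sigma(A)=\{q\in A: q(x)\ge \ell_A(x)\text{ for all }x\}.\tag{1}$$

**Proof:** See Appendix A.1. ∎

Thus $I_\sigma$ is an inference procedure. The measure $\ell_A$ has total mass $m$, so $I_\sigma$ is single-valued if $m=1$.

**Example 3.4:** If $m=0$, then $I_\sigma$ is entailment.

If $m=1$ and $r\equiv1$, then paths are constant, and $I_\sigma$ is minimum relative entropy.

If $m=1$ and $r\equiv\infty$, then the energy of each state $x$ is $0$ before some time $\tau_x$ and $\infty$ after it. For the equilibrium $p$, the ratio $p(x)/\mu(x)$ is a strictly increasing function of $\tau_x$. So E2 says that we cannot increase the ratio of one state without decreasing a ratio that is no larger. It follows that $p$ lexicographically maximizes the list of ratios, sorted in increasing order. This is maximin. ∎

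Bounded schedules with $m=1$ have a variational description. The fourth procedure of Example 1.1 is the case where $\beta$ is $1$ on $(0,1/2)$ and $2$ afterwards.

**Proposition 3.5:** *Let $\beta:(0,1)\to[1,\infty)$ be bounded and nondecreasing, let $m=1$, and let $r(s,t)=\beta(t)/\beta(s)$. Then $I_\sigma(A)$ is the unique minimizer over $A$ of*
$$D_\beta(q\|\mu)=\inf\Big\{\int_0^1\frac{KL(Q_t\|\mu)}{\beta(t)}\,dt\;:\;Q_t\in\Delta_X,\ \int_0^1Q_t\,dt=q\Big\}.$$

**Proof:** See Appendix A.1. ∎

## 4. The Classification

**Theorem 4.1:** *An inference procedure is admissible if and only if it is $I_\sigma$ for some schedule $\sigma$. The schedule is unique up to equivalence.*

**Proof:** See Appendix A.2. ∎

The main task is to find a schedule for a given admissible procedure. We do this in three steps. The first removes the complication that the procedure may return many measures.

**Proposition 4.2:** *For every admissible $I$, there is a single-valued admissible $U$ such that $U(A)\in I(A)$ for all $A$.*

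An arbitrary way of breaking ties need not preserve Irrelevance. We instead apply $I$ to many copies of $A$. In the limit this produces mixtures of product measures, and we break ties among the mixing laws.

**Proposition 4.3:** *Every single-valued admissible procedure is $I_{(1,r)}$ for some $r$.*

Here each knowledge base has just one mixing law. An exchange argument shows that no feasible move with integer coordinates raises the energy of any measure in its support. It follows that any two such energies are proportional, with a factor that may be zero or infinite. The same holds for conjunctions of knowledge bases, so the factor is shared by all of them. These factors form the schedule.

**Proposition 4.4:** *If $I$ is admissible and $I_{(1,r)}(A)\in I(A)$ for all $A$, then $I=I_{(m,r)}$ for some $m$, where $r$ is restricted to $(0,m)$.*

The point is that indifference spreads. Suppose that $I$ is indifferent to a change of energy at some time, in some knowledge base. By linking many copies of that knowledge base to another one, we make $I$ indifferent to later changes there as well.

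## 5. Discussion

We first return to the tension between invariance and strength of conclusions.

**Corollary 5.1:** *Let $I$ be admissible, with schedule $(m,r)$.*

*(a) From $\Pr(S)=1$, it selects the measures $m\,\mu(\cdot\mid S)+(1-m)q$ with $q(S)=1$.*

*(b) For every knowledge base and event, the probabilities that it allows form an interval of length at most $1-m$. This bound is attained.*

*(c) It is representation independent, in that $\pi I(\pi^{-1}A)=I(A)$ for all surjections $\pi$ whether or not they preserve the priors, if and only if it is entailment.*

**Proof:** For (a), use the path with energy $0$ on $S$ and $\infty$ elsewhere. Part (b) follows from (1) and (a). For (c), map a uniform space with three states onto one with two, and assume no knowledge. The state with one preimage has lower probability $m/2$, and its preimage has lower probability $m/3$. So representation independence forces $m=0$. The converse is clear. ∎

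Thus the only states of ignorance open to an admissible procedure are the contamination classes of robust statistics. Moreover, every single-valued admissible procedure conditions on objective information.

Next, we see how little must be added to obtain relative entropy.

**Corollary 5.2:** *Consider two coins with the uniform prior, and fix $a\in(0,1)$ with $a\ne1/2$. If an admissible procedure concludes $\Pr(H_1\cap H_2)=a^2$ from $\Pr(H_1)=\Pr(H_2)=a$, then it is minimum relative entropy.*

**Proof:** See Appendix A.3. ∎

Alternatively, we can omit independence and keep another of Shore and Johnson's axioms. A single-valued procedure $U$ satisfies *subset independence* if
$$U(\{cq+w:q\in B\})=c\,U(B)+w$$
whenever $B$ is a knowledge base on a proper subset $S$ of $X$ with prior $\mu(\cdot\mid S)$, $0<c<1$, and $w$ is a measure of mass $1-c$ on $X\setminus S$.

**Theorem 5.3:** *Let $\mathcal X$ be the class of all spaces. The single-valued admissible procedures that satisfy subset independence are exactly minimum relative entropy and maximin.*

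**Proof:** See Appendix A.3. ∎

Two comments on the domain are in order. Our proofs use inequality constraints, so we make no claim about procedures defined only on systems of equations. On the other hand, enlarging the domain to all nonempty closed convex sets cannot add solutions. By Rationality, a measure $p\in A$ belongs to $I(A)$ exactly when $p\in I([p,q])$ for all $q\in A$, so a procedure is determined by its values on segments.

## 6. Related Work

### 6.1 Axioms for Inference

Shore and Johnson (1980) assume that a functional is minimized, and use subset independence and system independence. Paris and Vencovská (1990) assume no functional, but use continuity, relativization, and an independence principle in addition to renaming, obstinacy, and irrelevant information. Csiszár (1991) uses regularity and locality axioms. The last two treatments need only equality constraints, so Corollary 5.2 has fewer axioms but a larger domain. Trésor, van de Laar, and de Vries (2026) derive $f$-divergences from invariance under reformulations, which for them includes splitting a problem into disjoint parts. Theorem 4.1 has no locality assumption of this kind, and Theorem 5.3 shows how much such an assumption can exclude.

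Uffink (1995) observed that Rényi entropies are allowed if system independence is imposed only among product measures. Jizba and Korbel (2026) split the usual axiom into marginal consistency, which is our Irrelevance, and a rule selecting the independent coupling. Theorem 4.1 determines what the first half allows in the presence of Invariance and Rationality. Hawes (2007) introduced maximin and found that it shares Irrelevance with maximum entropy. Adamčík and Wilmers (2014) study the principle for groups of agents. We know of no earlier classification of the procedures that satisfy it together with renaming and obstinacy.

Jaeger (1998) constructs set-valued procedures that are fully representation independent and ignore irrelevant information. They violate obstinacy, in keeping with Corollary 5.1(c).

### 6.2 Mixtures of Gibbs Measures

Mixtures of Gibbs measures over temperatures are known in physics as superstatistics (Beck & Cohen, 2003). The results mathematically closest to ours come from economics. Sandomirskiy, Sung, Tamuz, and Wincelberg (2026) show that monotone continuous stochastic choice rules that ignore irrelevant decisions are mixtures of logit rules. Mu, Pomatto, Strack, and Tamuz (2024) show that monotone additive statistics are mixtures of normalized cumulant generating functions. Such a mixture appears as the dual objective in our existence proof. The idea that consistency across unrelated problems leads to a mixture of temperatures is theirs. In both of those settings, additive numerical payoffs are part of the input. Here the input is only a set of measures, so the energies and their additivity must be derived. In addition, only ratios of temperatures are meaningful, these ratios can be infinite, and the output can be a set.

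The exchange argument in Lemma A.6 is modeled on the proof that completely passive states are Gibbs states (Pusz & Woronowicz, 1978; Lenard, 1978). Tikochinsky, Tishby, and Levine (1984) also justified maximum entropy by considering repeated copies of a problem. Lemma A.5 uses the sampling proof of de Finetti's theorem given by Diaconis and Freedman (1980).

## 7. Conclusions

For finite spaces and linear knowledge bases, we have found all closed-valued inference procedures that satisfy Invariance, Irrelevance, and Rationality. Choosing one involves two decisions. The number $m$ says how much probability the agent is willing to commit, and any positive commitment makes its conclusions depend on the representation. The ratios $r$ say how that probability is spread, and only $m=1$ and $r\equiv1$ make unrelated subjects independent. It would be interesting to know what survives for infinite spaces, for first-order languages, and under weaker forms of Rationality.

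## Appendix A. Proofs

When several paths are in play, we restrict them to a common set of times of full measure. This does not change their ground states, since energies are nondecreasing in time.

### A.1 Proofs for Section 3

**Lemma A.1:** *(a) Functions that follow $r$ are nondecreasing, and a nonnegative linear combination of them follows $r$.*

*(b) If $f$ and $g$ follow $r$ and $f(t_0)<g(t_0)$ for some $t_0$, then $f\le g$.*

*(c) For $c\in(0,m)$, let $f_c(t)$ be $1/r(t,c)$, $1$, or $r(c,t)$ according as $t<c$, $t=c$, or $t>c$. Then $f_c$ follows $r$.*

*(d) If $\pi:Y\to X$, $w\in\mathbb R^Y$, and $e$ is an energy on $X$, then $\langle w^\pm,e\circ\pi\rangle=\langle(\pi w)^\pm,e\rangle+\kappa$, with the same $\kappa\in[0,\infty]$ for both signs.*

**Proof:** Parts (a) and (c) are immediate from the definitions. For (b), the inequality passes from $t_0$ to any $t$ for which the ratio between the two times is finite. If the ratio is infinite, then $g(t)=\infty$ when $t>t_0$, because $g(t_0)>0$, and $f(t)=0$ when $t<t_0$, because $f(t_0)<\infty$. For (d), note that $\pi(w^+)-(\pi w)^+=\pi(w^-)-(\pi w)^-\ge0$. ∎

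**Proof of Proposition 3.3:** *Existence when $m=1$.* Define
$$\beta_n(t)=\prod_{k\ge1,\ (k+1)/n\le t}\min\{r(k/n,(k+1)/n),\,n\}.$$
Let $G$ consist of the times $t$ at which $r(c,\cdot)$ is continuous for all rational $c<t$ and $r(\cdot,c)$ is continuous for all rational $c>t$. These functions are monotone, so $G$ omits only countably many times. Let $s<t$ be in $G$, and put $s_n=\lfloor ns\rfloor/n$ and $t_n=\lfloor nt\rfloor/n$. Factoring at a rational between $s$ and $t$ shows that $r(s_n,t_n)\to r(s,t)$. For large $n$, the ratio $\beta_n(t)/\beta_n(s)$ lies between $\min\{r(s_n,t_n),n\}$ and $r(s_n,t_n)$. So it also tends to $r(s,t)$.

Write $A=\{q\in\Delta_X:\langle q,a_i\rangle\le b_i\text{ for all }i\}$. For a vector $\eta\ge0$, put $g=\sum_i\eta_ia_i$ and
$$\Phi_n(\eta)=\int_0^1\frac{\log\langle\mu,\exp(-\beta_n(t)g)\rangle}{\beta_n(t)}\,dt+\sum_i\eta_i(b_i+1/n).$$
Since $A$ is nonempty, $\min g\le\sum_i\eta_ib_i$. Hence $\Phi_n(\eta)\ge\log\min\mu+\sum_i\eta_i/n$, and $\Phi_n$ has a minimizer $\eta^n$. Let $g_n$ be the corresponding $g$, let $e^n_t=\beta_n(t)(g_n-\min g_n)$, and let $p_n=\int_0^1\mu_{e^n_t}dt$. The first-order conditions say that $\langle p_n,a_i\rangle\le b_i+1/n$, with equality if $\eta^n_i>0$.

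By Helly's selection theorem, we may pass to a subsequence along which $e^n_t(x)$ converges in $[0,\infty]$ for all $t$ and $x$. The limit $(e_t)_{t\in G}$ is a path, and $p_n$ converges to $p=\int_0^1\mu_{e_t}dt\in A$. For large $n$, every constraint with $\eta_i^n>0$ is tight at $p$. Hence, if $q\in A$ and $v=q-p$, then $\langle v,g_n\rangle\le0$. That is, $\langle v^+,e^n_t\rangle\le\langle v^-,e^n_t\rangle$. Letting $n\to\infty$ gives E2.

*Existence when $m<1$.* Extend $r$ to $(0,1)$ by setting $r(s,t)=\infty$ for $t\ge m$. Take an equilibrium for the extended schedule, and restrict its path to $(0,m)$. A state that has positive energy before time $m$ has infinite energy after it, so E1 holds.

*Uniqueness.* Let $q$ and $q'$ be equilibria, with paths $e,e'$ and remainders $\omega,\omega'$. Let $\tau\le m$ be the largest number such that the paths agree almost everywhere on $(0,\tau)$, and suppose that $\tau<m$. Then
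$$v:=q'-q=\int_\tau^m(\mu_{e'_t}-\mu_{e_t})\,dt+(\omega'-\omega).\tag{2}$$
Let $D$ be the set of states $x$ with $e_t(x)=\infty$ for all $t>\tau$, and define $D'$ similarly. Choose an interval $J=(\tau,\tau+\delta)\subseteq(0,m)$ on which $e$ is finite outside $D$ and $e'$ is finite outside $D'$. By (2), $v\ge0$ on $D$ and $v>0$ on $D\setminus D'$. If $D\setminus D'$ were nonempty, we would have $\langle v^+,e_t\rangle=\infty>\langle v^-,e_t\rangle$ for $t\in J$, contrary to E2. By symmetry, $D=D'$. All terms of (2) vanish on $D$, so we discard these states.

Pick $t_0\in J$ with $h=e'_{t_0}-e_{t_0}\ne0$. Both energies have minimum $0$, so $h$ is not constant. By E2, $\langle v,e_{t_0}\rangle\le0\le\langle v,e'_{t_0}\rangle$, so $\langle v,h\rangle\ge0$. We now compute the sign of $\langle\mu_{e'_t}-\mu_{e_t},h\rangle$ for $t>\tau$.

- Suppose that the ratio between $t$ and $t_0$ is finite. Then $\mu_{e'_t}$ is proportional to $\mu_{e_t}\exp(-ch)$ for some $c>0$, and $\mu_{e_t}$ has full support, so the sign is negative. This case includes all $t\in J$ after $t_0$, since some energy is positive at $t_0$ and still finite at $t$.
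- If $t<t_0$ and the ratio is infinite, then $e_t=e'_t=0$, and the term is zero.
- If $t>t_0$ and the ratio is infinite, then $\mu_{e_t}$ is supported where $e_{t_0}=0$, and there $h\ge0$. Similarly, $\mu_{e'_t}$ is supported where $h\le0$. So the term is at most zero.

The last argument also gives $\langle\omega'-\omega,h\rangle\le0$. By (2), $\langle v,h\rangle<0$, a contradiction.

*Formula (1).* Every equilibrium dominates $\ell_A$. Conversely, let $p$ be an equilibrium with path $e$, and let $q\in A$ dominate $\ell_A$. Outside the ground states we have $q\ge\ell_A=p$, so $\langle(q-p)^-,e_t\rangle=0$. By E2, $\langle(q-p)^+,e_t\rangle=0$ for all $t$, so $q=p$ outside the ground states. Hence $q$ satisfies E1 and E2 with the same path. ∎

**Proof of Proposition 3.5:** Let $p$ be the equilibrium. Its path has the form $e_t=\beta(t)g$ for an energy $g$. Write $P_t=\mu_{e_t}$, and let $q\in A$. By E2, $q$ is supported where $g$ is finite, and $\langle q-p,g\rangle\le0$. If $\int_0^1 Q_t\,dt=q$, then expanding $\log(P_t/\mu)$ gives
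$$\int_0^1\frac{KL(Q_t\|\mu)-KL(P_t\|\mu)}{\beta(t)}\,dt=\int_0^1\frac{KL(Q_t\|P_t)}{\beta(t)}\,dt-\langle q-p,g\rangle\ \ge\ \frac{KL(q\|p)}{\sup\beta}.$$
The inequality uses the joint convexity of $KL$. The result follows. ∎

### A.2 Proofs for Section 4

In Lemmas A.2–A.5, $I$ is an admissible procedure. We write $\Delta_k$ for the set of all measures on the uniform space $\mathbb Z_k$, and $u_k$ for its prior.

**Lemma A.2:** *If $p_i\in I(A_i)$ for $i=1,\dots,n$, then $I(\{p_1\}\wedge\dots\wedge\{p_n\})\subseteq I(A_1\wedge\dots\wedge A_n)$. In particular, the latter set contains a measure with marginals $p_1,\dots,p_n$.*

**Proof:** By Irrelevance, some member of $I(A_1\wedge\dots\wedge A_n)$ has first marginal $p_1$. By Rationality, replacing $A_1$ by $\{p_1\}$ can only shrink the selected set. Repeat this for each coordinate. ∎

Given a refinement $\pi:(Y,\nu)\to(X,\mu)$, the *lift* of $p\in\Delta_X$ is the measure $\tilde p(y)=\nu(y)\,p(\pi y)/\mu(\pi y)$.

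**Lemma A.3:** *If $p\in I(A)$, then $\tilde p\in I(\pi^{-1}A)$.*

**Proof:** We begin with a rounding fact. Let $\rho$ be a measure on $X\times\mathbb Z_M$ with marginals $p$ and $u_M$, where $k$ divides $M$. Then there is a map $g:\mathbb Z_M\to\mathbb Z_k$, with fibers of equal size, such that the image of $\rho$ under $\mathrm{id}\times g$ is within squared Euclidean distance $k|X|/M$ of $p\times u_k$. To see this, split $\mathbb Z_M$ into blocks of size $k$, and let $g$ be an independent uniformly random bijection on each block. Each entry of the image is a sum of independent terms in $[0,1/M]$. It has the required mean and variance at most $1/M$.

Apply this with $X=\mathbb Z_k$ and $\rho\in I(\Delta_k\wedge\{u_M\})$. The bijection $(x,y)\mapsto(x+g(y),y)$ preserves the prior and the knowledge base. So the first marginal of the image of $\rho$ under this bijection lies in $I(\Delta_k)$. It tends to $u_k$ as $M\to\infty$. Since $I(\Delta_k)$ is closed, $u_k\in I(\Delta_k)$ for every $k$.

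By Lemma A.2, some $\rho\in I(A\wedge\Delta_M)$ now has marginals $p$ and $u_M$. The map $\mathrm{id}\times g$ is a refinement that translates $A\wedge\Delta_k$ to $A\wedge\Delta_M$. Invariance and closedness give $p\times u_k\in I(A\wedge\Delta_k)$. This proves the lemma for uniform spaces.

In general, represent each $y\in Y$ as a set $\{\pi y\}\times J_y$, where $J_y$ is an interval of length $\nu(y)/\mu(\pi y)$ and these sets partition $X\times[0,1)$. Represent $X\times\mathbb Z_k$ in the same way. Intersecting the two partitions gives a common refinement. By Invariance, a measure selected there projects to $p\times u_k$, and its projection to $Y$ lies in $I(\pi^{-1}A)$. That projection differs from $\tilde p$ by at most $2/k$ at each state. Let $k\to\infty$. ∎

**Lemma A.4:** *(a) If $\phi$ is an involution of $X$ that preserves the prior, $p\in I(A)$, and $\phi p\in A$, then $\phi p\in I(A)$.*

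*(b) $I(A)$ is convex.*

*(c) Suppose that $I$ is single-valued, $A$ and $B$ are on the same space, $I(A)=p$, and $I(B)=q$. If $p+\epsilon(q-p)\in A$ and $q+\epsilon(p-q)\in B$ for some $\epsilon>0$, then $p=q$.*

**Proof:** For (a), Rationality gives $I([p,\phi p])=I(A)\cap[p,\phi p]$. This set contains $p$, and by Invariance it is preserved by $\phi$.

For (b) and (c), let $p\in I(A)$ and $q\in I(B)$, and take $\rho\in I(A\wedge B)$ with these marginals. By Lemma A.3, $\rho\times u_k\in I(A\wedge B\wedge\Delta_k)$. Let $\phi$ exchange the first two coordinates when the third is $0$. The first two marginals of $\phi(\rho\times u_k)$ are $p+(q-p)/k$ and $q+(p-q)/k$. Taking $A=B$ and $k=2$, we see from (a) and Irrelevance that the closed set $I(A)$ contains midpoints. This proves (b). In (c), for large $k$, part (a) gives $\phi(\rho\times u_k)=\rho\times u_k$, so $p=q$. ∎

For a Borel probability measure $\lambda$ on $\Delta_X$, let $\lambda^{(n)}=\int Q^{\times n}\,d\lambda(Q)$, where $Q^{\times n}$ is the $n$-fold product. Let $\mathcal M(A)$ be the set of $\lambda$ such that $\lambda^{(n)}\in I(A^{\wedge n})$ for all $n\ge1$. This set is weakly compact.

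**Lemma A.5:** *(a) $\mathcal M(A)$ is nonempty.*

*(b) Given $\lambda\in\mathcal M(A)$ and $\lambda'\in\mathcal M(B)$, there are jointly distributed random measures $Q,Q'$ with laws $\lambda,\lambda'$ such that the law of $Q\times Q'$ is in $\mathcal M(A\wedge B)$.*

*(c) If the law of a random measure is in $\mathcal M(A\wedge B)$, then the laws of its two marginals are in $\mathcal M(A)$ and $\mathcal M(B)$.*

**Proof:** Up to renaming, $(A\wedge B)^{\wedge n}$ is $A^{\wedge n}\wedge B^{\wedge n}$. So (c) follows from Irrelevance.

For (b), take $\rho_n\in I(A^{\wedge n}\wedge B^{\wedge n})$ with marginals $\lambda^{(n)}$ and $\lambda'^{(n)}$. Draw a pair of words from $\rho_n$, and let $Q_n$ and $Q'_n$ be their empirical measures. Sample $k$ positions from each word without replacement. By Invariance, Irrelevance, and convexity, the law of the sample is in $I(A^{\wedge k}\wedge B^{\wedge k})$. Sampling with replacement changes this law by at most $k^2/n$ in total variation, and yields $E[Q_n^{\times k}\times Q_n'^{\times k}]$. Let $(Q,Q')$ be a subsequential weak limit of $(Q_n,Q_n')$. By closedness, the law of $Q\times Q'$ is in $\mathcal M(A\wedge B)$. By the law of large numbers, $Q$ and $Q'$ have laws $\lambda$ and $\lambda'$.

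The same argument with one word, drawn from any member of $I(A^{\wedge n})$, proves (a). ∎

**Proof of Proposition 4.2:** The continuous function $K(\lambda)=\int KL(Q\|\mu)\,d\lambda(Q)$ attains its minimum on $\mathcal M(A)$. We claim that the minimizer is unique. Couple two minimizers as in Lemma A.5(b), so that $E[(Q\times Q')^{\times n}]\in I((A\wedge A)^{\wedge n})$. Keeping one coordinate from each of the $n$ pairs gives a member of $I(A^{\wedge n})$. Averaging over the $2^n$ choices shows that the law of $(Q+Q')/2$ is in $\mathcal M(A)$. Since $KL(\cdot\|\mu)$ is strictly convex, $Q=Q'$ almost surely.

Let $U(A)$ be the mean of the minimizer. Then $U(A)\in I(A)$. We check the three properties.

*Rationality.* Let $\lambda$ be the minimizer for $A$, and suppose that its mean lies in $B\subseteq A$. Then $\lambda^{(n)}\in B^{\wedge n}$, so $I(B^{\wedge n})=I(A^{\wedge n})\cap B^{\wedge n}$. Hence $\lambda\in\mathcal M(B)\subseteq\mathcal M(A)$, and $\lambda$ is the minimizer for $B$.

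*Invariance.* Projection along $\pi$ maps $\mathcal M(\pi^{-1}A)$ into $\mathcal M(A)$ without increasing $K$. By Lemma A.3, lifting maps $\mathcal M(A)$ into $\mathcal M(\pi^{-1}A)$, and it preserves $K$. So the minimizer projects to the minimizer.

*Irrelevance.* The relative entropy of a joint measure from a product prior is at least the sum of the relative entropies of its marginals, with equality for product measures. By Lemma A.5(b,c), the minimum for $A\wedge B$ is the sum of the minima for $A$ and $B$, and its minimizer projects to theirs. ∎

Now let $U$ be single-valued and admissible. For $U$, the set $\mathcal M(A)$ has just one element $\lambda_A$, since the measures $\lambda^{(n)}$ determine all moments of $\lambda$. Its mean is $U(A)$. By Lemma A.2, $\lambda_A=\lambda_{\{p\}}$, where $p=U(A)$. Call $v$ *feasible* at $p$ in $A$ if $p+\epsilon v\in A$ for some $\epsilon>0$.

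**Lemma A.6:** *An integer vector $v$ that is feasible at $U(A)$ in $A$ does not raise the energy of any measure in the support of $\lambda_A$.*

**Proof:** We may assume that $v\ne0$. Let $Q$ have law $\lambda_A$, let $R=Q/\mu$, and write $R^k=\prod_xR(x)^{k(x)}$ for $k\in\mathbb N^X$, with $0^0=1$. We claim that
$$E\big[R^k\,(R^{v^+}-R^{v^-})\big]\ge0\quad\text{for all }k\in\mathbb N^X.\tag{3}$$
Suppose that the left side is $-\gamma<0$. Choose words $\mathbf x$ and $\mathbf y$ with letter counts $k+v^-$ and $k+v^+$. They have the same length $n$. Let $\mathbf x_j$ and $\mathbf y_j$, for $j=1,\dots,n$, be their cyclic shifts. The density of $\rho=U(A^{\wedge n})=\lambda_A^{(n)}$ with respect to the prior is larger at $\mathbf x_j$ than at $\mathbf y_j$, by $\gamma$. Every marginal of $d=\sum_j(\delta_{\mathbf y_j}-\delta_{\mathbf x_j})$ is $v$, and $\rho(\mathbf x_j)>0$. So $d$ is feasible at $\rho$ in $A^{\wedge n}$.

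Refine $X^n$ so that $2n$ distinct states of equal prior probability $\alpha$ lie over $\mathbf x_1,\mathbf y_1,\dots,\mathbf x_n,\mathbf y_n$, respectively. For either choice of $\mathcal X$, we can do this with $\alpha$ arbitrarily small. Let $\phi$ exchange the states chosen over $\mathbf x_j$ and $\mathbf y_j$, for each $j$. Then $\phi\tilde\rho$ projects to $\rho+\alpha\gamma d$, which is in $A^{\wedge n}$ for small $\alpha$. Lemmas A.3 and A.4(a) give $\phi\tilde\rho=\tilde\rho$, contradicting $\gamma>0$. This proves (3).

By Bernstein approximation, every nonnegative continuous function of $Q$ is a uniform limit of nonnegative combinations of the monomials $R^k$. So we may replace $R^k$ in (3) by the negative part of $R^{v^+}-R^{v^-}$. It follows that $R^{v^+}\ge R^{v^-}$ throughout the support. Since $v^+$ and $v^-$ have the same sum, taking logarithms gives the result. ∎

**Lemma A.7:** *Let $v$ be an integer vector with sum $0$. Then one of $v$ and $-v$ raises the energy of no measure in the support of $\lambda_A$.*

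**Proof:** Let $p=U(A)$. If $v$ is not feasible at $p$ in $\Delta_X$, then $p(x)=0$ for some $x$ with $v(x)<0$. This state has infinite energy throughout the support, so $v$ raises none of these energies. The same applies to $-v$. Otherwise, consider the knowledge bases $[p,p+\epsilon v]$ and $[p,p-\epsilon v]$ for small $\epsilon$. By Lemma A.4(c), $U$ selects $p$ from at least one of them. Apply Lemma A.6 to that one. ∎

**Lemma A.8:** *Let $e$ and $e'$ be the energies of two measures in the support of $\lambda_A$. Then they have a common zero, and all the defined quotients $e'(x)/e(x)$ are equal.*

**Proof:** Apply Lemma A.7 to $\delta_x-\delta_y$. It shows that we cannot have both $e(x)<e(y)$ and $e'(x)>e'(y)$. So of a zero of $e$ and a zero of $e'$, at least one is a common zero $o$.

Suppose that $e'(x)/e(x)>e'(y)/e(y)$. Then $x,y,o$ are distinct, $e(x)$ and $e'(y)$ are finite, $e'(x)$ and $e(y)$ are positive, and $e'(y)/e'(x)<e(y)/e(x)$. Choose positive integers $i,j$ with $i/j$ strictly between these last two quotients. The vector $v=i\delta_x-j\delta_y+(j-i)\delta_o$ raises $e'$, and $-v$ raises $e$. This contradicts Lemma A.7. ∎

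**Proof of Proposition 4.3:** Consider any countable family of knowledge bases $A_i$. By Lemma A.5 and Kolmogorov's extension theorem, there is a unique joint law of random measures $Q_i$ such that each finite product of them has the law $\lambda$ of the corresponding conjunction. The energy of a product is the sum of the energies. Apply Lemma A.8 to finite conjunctions, at states that differ from a common zero in one coordinate. This gives:

($*$) For any two points $(e_i)$ and $(e'_i)$ in the support of the joint law of the energies, all the defined quotients $e'_i(x)/e_i(x)$, over all $i$ and $x$, are equal.

*Step 1: the schedule.* For each rational $a\in[0,1/2]$, take a coin with uniform prior and the knowledge base $\Pr(\text{tails})=a$. Let $Z_a$ be its random probability of tails, so that $EZ_a=a$. Lemma A.7, applied to two coins and the vector $\delta_{(\text{tails},\text{heads})}-\delta_{(\text{heads},\text{tails})}$, shows that $Z_{a'}-Z_a$ does not take both signs. Comparing means gives $Z_a\le Z_{a'}$ for $a<a'$. The same lemma for one coin gives $Z_{1/2}=1/2$, and clearly $Z_0=0$. So heads has energy $0$, and the energy $b_a=\log((1-Z_a)/Z_a)$ of tails is nonincreasing in $a$, with $b_0=\infty$ and $b_{1/2}=0$.

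Let $\Sigma_0$ be the compact support of the law of $b=(b_a)_a$. By ($*$), it is totally ordered coordinatewise. Enumerate the indices as $a_1,a_2,\dots$. The map $W(b)=\sum_j2^{-j}\arctan b_{a_j}$ is an order-preserving homeomorphism from $\Sigma_0$ onto a compact set of reals. The quantile function of $W$ therefore gives a nondecreasing map $t\mapsto b(t)$ from $(0,1)$ to $\Sigma_0$ that carries Lebesgue measure to the law of $b$.

For $s<t$, some quotient $b_a(t)/b_a(s)$ is defined. Otherwise $b$ would be constant on $[s,t]$, with all coordinates $0$ or $\infty$. There would then be arbitrarily close $a<a'$ with $Z_a=0$ and $Z_{a'}=1/2$ on $[s,t]$. This is impossible, since it gives $a'-a=E(Z_{a'}-Z_a)\ge(t-s)/2$.

Let $r(s,t)\in[1,\infty]$ be the common value of the defined quotients. Let $s<t<u$. If $r(s,t)$ and $r(t,u)$ are finite, then $b(u)=r(s,t)r(t,u)b(s)$. If either is infinite, then so is $r(s,u)$, by monotonicity. Thus $(1,r)$ is a schedule.

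*Step 2: the paths.* Let $A$ be any knowledge base, and let $\Sigma$ be the support of the joint law of $b$ and the random energy $e$ for $A$. For each $t$, choose $e_t$ with $(b(t),e_t)\in\Sigma$. This is possible by compactness. By ($*$), every such choice is a path. In particular, for $s<t$, every choice of $e_s(x)$ is at most every choice of $e_t(x)$. The intervals spanned by the possible values of $e_t(x)$ at different times thus have disjoint interiors. So the choice is unique for all but countably many $t$. It follows that $\lambda_A$ is the law of $\mu_{e_t}$ for uniform $t$, and $U(A)=\int_0^1\mu_{e_t}dt$.

By Lemma A.6, no rational vector that is feasible at $U(A)$ in $A$ raises any $e_t$. By continuity, the same holds for a limit of such vectors that all have the same signs as the limit in each coordinate.

*Step 3: irrational directions.* Let $p=U(A)$ and $p^*=I_{(1,r)}(A)$, and suppose that $v=p-p^*\ne0$. Let $S$ be the support of $v$, let $V$ be the space of vectors supported in $S$ with sum $0$, and let $C$ be the open cone of vectors in $V$ with the same signs as $v$. Let $e^*$ be the path of $p^*$.

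If $e^*_t$ is infinite somewhere on $S$, then whether $w\in C$ raises $e^*_t$ depends only on the signs of $w$. So it does not, since $v$ does not. At all other times, the restrictions of $e_t^*$ to $S$ are nonnegative multiples of one vector $g$ with $\langle v,g\rangle\le0$. (Take $g=0$ if they all vanish.) Hence no member of the convex cone $C'=\{w\in C:\langle w,g\rangle\le0\}$ raises any $e_t^*$. This cone contains $v$ and has nonempty interior in $V$.

Choose $w_1,\dots,w_k\in C'$ that span $V$ and are small enough that $p^*+w_j\in\Delta_X$. Let $B$ be the convex hull of these points, $p^*$, and $p$. Then $U(B)\ne p^*$, since otherwise Rationality would make $U([p^*,p])$ equal to both $p^*$ and $p$. So $U(B)=p^*+w$ for some $w\in C'$. The feasible vectors at $p^*+w$ in $B$ form a convex cone that contains $-w$ and has nonempty interior in $V$. Thus $-w$ is a limit of rational feasible vectors with the same signs. By Step 2, $p^*+w$ is an equilibrium of $[p^*,p^*+w]$. So is $p^*$, which contradicts Proposition 3.3. ∎

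**Proof of Proposition 4.4:** Let $U=I_{(1,r)}$. By Proposition 3.3 applied to $\{z\}$, each measure $z$ is the mean of an essentially unique path $e^z$ on $(0,1)$. Call a pair $(y,w)$, on any space, *neutral* if $y\pm w$ are probability measures and $I([y-w,y+w])=[y-w,y+w]$. Let $m\le1$ be the largest number such that, for every neutral pair,
$$\langle w^+,e^y_t\rangle=\langle w^-,e^y_t\rangle\quad\text{for almost all }t<m.\tag{4}$$

If $s<m<u$, then $r(s,u)=\infty$, since otherwise (4) would extend up to time $u$. So, for the schedule $\sigma=(m,r)$, each $z$ satisfies E1 with the restriction of $e^z$ to $(0,m)$. In particular, $U(A)\in I_\sigma(A)$. Fix $A$, let $p=U(A)$, and let $\ell=\ell_A$ for the schedule $\sigma$.

*$I(A)\subseteq I_\sigma(A)$.* Let $q\in I(A)$ with $q\ne p$, and let $z$ lie strictly between $q$ and $p$. By convexity and Rationality, $(z,\epsilon(p-q))$ is neutral for small $\epsilon$. By (4), $z$ is a $\sigma$-equilibrium of $[q,p]$. So is $p$, with the path that it has for $A$. Proposition 3.3 gives $z\ge\ell$. Letting $z\to q$, we get $q\ge\ell$.

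*$I_\sigma(A)\subseteq I(A)$.* Let $q\in I_\sigma(A)$ with $q\ne p$, so that $m<1$. Since $I(A)$ is closed, it suffices to show that it contains each $z$ strictly between $q$ and $p$. Put $v=p-z$. By (1), $z\in I_\sigma(A)$, and uniqueness of the path for $\{z\}$ gives $\ell=\int_0^m\mu_{e^z_t}dt$. If $v(x)\ne0$, then $z(x)>\min\{q(x),p(x)\}\ge\ell(x)$. Hence $e^z_t$ is finite on the support of $v$ for all $t$ in some interval $(m,m+\delta)$.

By the maximality of $m$, there are a neutral pair $(y,w)$ and a time $t_0$ in this interval such that $w$ raises $e^y_{t_0}$, after replacing $w$ by $-w$ if necessary. For large $n$, the inequality
$$n\langle w^-,e^y_t\rangle+\langle v^+,e^z_t\rangle\le n\langle w^+,e^y_t\rangle+\langle v^-,e^z_t\rangle\tag{5}$$
is strict at $t=t_0$. By Lemma A.1(a,b), it holds for all $t$.

Let $B=[y-w,y]^{\wedge n}\wedge[z,p]$. Let $L\subseteq B$ be the knowledge base saying that, for some $\theta\in[0,1]$, the first $n$ marginals are $y-\theta w$ and the last is $z+\theta v$. Consider the path on the product space obtained by adding $e^y$ on each of the first $n$ coordinates and $e^z$ on the last. Its mean has marginals $y,\dots,y,z$. By (5) and Lemma A.1(d), this mean is a $(1,r)$-equilibrium of $L$. So $U(L)$ has last marginal $z$.

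On the other hand, Rationality gives $y-w\in I([y-w,y])$ and $p\in I([z,p])$. By Lemma A.2, $I(B)$ meets $L$, at $\theta=1$. Therefore $U(L)\in I(L)\subseteq I(B)$. By Irrelevance, $z\in I([z,p])=I(A)\cap[z,p]$. ∎

**Proof of Theorem 4.1:** Propositions 4.2–4.4 show that every admissible procedure is some $I_\sigma$. We next check that $I_\sigma$ is admissible.

*Rationality.* An equilibrium of $A$ that lies in $B\subseteq A$ is an equilibrium of $B$ with the same path. So $\ell_B=\ell_A$, and (1) applies.

*Invariance.* Let $q$ be an equilibrium of $A$ with path $e$. By Lemma A.1(d), its lift is an equilibrium of $\pi^{-1}A$ with path $e\circ\pi$. This gives one inclusion. It also shows that $\pi\ell_{\pi^{-1}A}=\ell_A$, which by (1) gives the other.

*Irrelevance.* Let $q$ and $q'$ be equilibria of $A$ and $B$, with paths $e,e'$ and remainders $\omega,\omega'$, for the priors $\mu,\mu'$. The measure
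$$\int_0^m\mu_{e_t}\times\mu'_{e'_t}\,dt+\frac{\omega\times\omega'}{1-m}\tag{6}$$
has marginals $q$ and $q'$. (Omit the last term if $m=1$.) By Lemma A.1(a,d), it is an equilibrium of $A\wedge B$ with path $e_t(x)+e'_t(y)$. In particular, $\ell_{A\wedge B}$ has first marginal $\ell_A$. Both inclusions follow as before.

Finally, we prove uniqueness. Equivalent schedules clearly define the same procedure. Conversely, $I_\sigma$ determines each $\ell_A$. Indeed, by (1) and (6), $\ell_A(x)/2$ is the least probability of $(x,0)$ in $I_\sigma(A\wedge\Delta_2)$. In particular, $I_\sigma$ determines $m$.

Suppose that $(m,r)$ and $(m,r')$ define the same procedure, and let $c\in(0,m)$ be rational. On a coin with uniform prior, give heads energy $0$ and tails energy $f_c$. Let $q$ be the measure defined by E1, with the remainder on heads. Under $r$, the path of $\{q\}$ gives tails probability $Z(t)=1/(1+\exp f_c(t))$. Let $Z'(t)$ be the corresponding probability under $r'$. Evaluating $\ell_{\{q\}^{\wedge n}}$ at the word consisting only of tails gives $\int_0^mZ^n\,dt=\int_0^mZ'^n\,dt$ for all $n$. So $Z$ and $Z'$ have the same distribution. In particular, $Z'\le1/2$ almost everywhere, so $Z'=1/(1+\exp f')$ for some $f'$ that follows $r'$. The nondecreasing functions $f_c$ and $f'$ have the same distribution, so they agree almost everywhere. Hence $r'(s,t)=f_c(t)/f_c(s)=r(s,t)$ for all $s<c<t$ in a set of full measure. Intersecting these sets over $c$ shows that the schedules are equivalent. ∎

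### A.3 Proofs for Section 5

**Proof of Corollary 5.2:** Let the schedule be $(m,r)$. Entailment does not reach the conclusion, so $m>0$. The selected measure (6) is a mixture of measures $Q\times Q$, where $Q$ ranges over the measures $\mu_{e_t}$ and, if $m<1$, the measure $\omega/(1-m)$. By assumption, $E[Q(\text{heads})^2]=a^2=(EQ(\text{heads}))^2$. So $Q(\text{heads})=a$ almost surely. One of the two states therefore has constant finite positive energy almost everywhere, which forces $r\equiv1$. That state is not a ground state, so $\omega$ vanishes on it. Since $0<a<1$, this is possible only if $m=1$. ∎

**Proof of Theorem 5.3:** Minimum relative entropy satisfies subset independence by the chain rule. Maximin satisfies it because the criterion in Example 3.4 involves only the order of the ratios at the states being changed.

Conversely, let $U=I_{(1,r)}$ satisfy subset independence, and suppose that $r$ is not identically $\infty$. For a suitable $c$, the function $f=f_c$ is finite and positive on an interval. Choose $\beta_0\in(0,\infty)$ in the support of the distribution of $f$.

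Let $S=\{0,1,2\}$ have the uniform prior, and let $v=(1,-2,1)$. Call a strictly positive $q\in\Delta_S$ *balanced* if $U([q-\epsilon v,q+\epsilon v])=q$ for some $\epsilon>0$. The path of a balanced measure satisfies $e_t(0)+e_t(2)=2e_t(1)$. If $q(1)<q(0)$, then neither $1$ nor $2$ is a ground state, since that would give $e_t(0)\ge e_t(1)$. So the path is $(0,g,2g)$ for some $g$ that follows $r$, and $q=q^g$, where
$$q^g(k)=\int_0^1\frac{\xi^k}{1+\xi+\xi^2}\,dt,\qquad \xi=\exp(-g(t)).$$
On $[0,1]$, the integrand is strictly decreasing in $\xi$ for $k=0$ and strictly increasing for $k=1$. By Lemma A.1(b), the ratio $q^g(1)/q^g(0)$ determines $g$ almost everywhere. Let $\theta=q^f(1)/q^f(0)\in(0,1)$. Then every balanced measure with $q(1)/q(0)=\theta$ equals $q^f$.

Fix $\gamma,d>0$, and add two states to $S$. Give them prior weights $\exp(-2\gamma\beta_0)$ and $1$, and energies $0$ and $2\gamma f$, respectively. Give each $k\in S$ prior weight $\exp(-\gamma\beta_0)$ and energy $(\gamma+kd)f$. Normalize the prior, and let $p$ be the mean of this path. Then $p$ is the equilibrium of $[p-\epsilon v,p+\epsilon v]$ for small $\epsilon$. By subset independence, $q=p(\cdot\mid S)$ is balanced. Moreover,
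$$p(k)=\int_0^1 \exp(-kdf)\,\psi\,dt,\qquad \psi=\frac1{2\cosh(\gamma(f-\beta_0))+1+\exp(-df)+\exp(-2df)}.$$
The weight $\psi$ lies between $1/5$ and $1/2$ times $1/\cosh(\gamma(f-\beta_0))$. So, as $\gamma\to\infty$, the distribution of $f$ under the normalized weight concentrates at $\beta_0$, uniformly in $d$. Hence $q(k)/q(0)\to\exp(-kd\beta_0)$, uniformly for $d$ in compact subsets of $(0,\infty)$.

By the intermediate value theorem, for large $\gamma$ we can choose $d$ so that $q(1)/q(0)=\theta$, with $d$ tending to $-\log\theta/\beta_0$. Then $q=q^f$, and in the limit we obtain $q^f(2)/q^f(0)=\theta^2$. That is, $q^f(0)\,q^f(2)=q^f(1)^2$. By the case of equality in the Cauchy–Schwarz inequality, $f$ is almost everywhere constant. Since it is finite and positive on an interval, $r\equiv1$. ∎
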